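\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\re}{Re}
\newcommand{\E}[1]{\left\langle #1\right\rangle}
\newcommand{\bu}{\bm u}\newcommand{\bw}{\bm w}\newcommand{\bv}{\bm v}
\newcommand{\bg}{\bm g}\newcommand{\bz}{\bm z}\newcommand{\bh}{\bm h}
\newcommand{\br}{\bm r}\newcommand{\ba}{\bm a}\newcommand{\bG}{\bm G}
\newcommand{\bA}{\bm A}\newcommand{\bB}{\bm B}\newcommand{\bR}{\bm R}

\begin{document}
\title{Critical saturation values of the filtered-x LMS algorithm with a clipping actuator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In active noise and vibration control, the output of an adaptive filter is clipped by an amplifier and then reaches the error sensor through a secondary path. We determine, without independence assumptions, how large the saturation value must be for the filtered-x LMS algorithm to remain stable. Suppose that an output of peak $Y$ cancels the noise, and let $\gamma$ be the peak distortion of the cross-correlation between the path and its model. The critical value over all bounded inputs is exactly $Y(1+\gamma)/(1-\gamma)$, and it is infinite if $\gamma\ge1$. Below it, some periodic input makes the filter diverge from zero initial coefficients at every small step size, even with a perfect model. In particular, no finite headroom suffices if the path blocks DC. For white and tonal inputs in Gaussian background noise, we obtain the exact critical value for every tap length and step size. For colored Gaussian inputs, the value known from the case without a path is exact for long filters whose ideal response is not concentrated at the ends. At finite length, with a perfect model, it can be too small by a factor whose supremum is $(\kappa+1)/(2\sqrt\kappa)$, where $\kappa$ is the eigenvalue spread.
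\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{ctive} control of noise and vibration relies largely on the filtered-x least-mean-square (FXLMS) algorithm \cite{Kuo}. Its basic design rule states that slow adaptation is stable when the phase of the secondary-path model is within $90^\circ$ of that of the true path \cite{Morgan}. The linear algorithm has been analyzed by energy arguments \cite{Rupp}, statistical mechanics \cite{MK}, and moment recursions \cite{Yang}.

Every actuator saturates, so a designer must also decide how much amplitude to provide. Costa {\it et al.} \cite{Costa01} found a power threshold for the LMS algorithm followed by an erf-type nonlinearity. They later derived approximate moment recursions for the FXLMS algorithm with Gaussian inputs and a nonlinear secondary path \cite{Costa02}. Qiu and Hansen \cite{Qiu}, Taringoo {\it et al.} \cite{Taringoo}, and Shi {\it et al.} \cite{Shi} studied modified algorithms that restrain the output.

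Our starting point is the statistical-mechanical analysis by Miyoshi \cite{Miyoshi} of an LMS filter with a clipped output and a white input. It indicates that stability is decided by a single critical saturation value, $\sqrt{\pi/2}$ times the rms value of the ideal output, whatever the step size. That model has no secondary path. Its mean update is the negative gradient of a convex function, so the essential question is whether a stationary point exists. In an active controller the path lies between the clipper and the sensor, and the mean update is in general no longer a gradient. To our knowledge, it has been open whether such a controller has a critical value, and even whether it is stable when its ideal output never clips.

Two other lines of work supply tools. The first is the multiplier theory of Zames and Falb \cite{ZF} and Willems and Brockett \cite{WB}. Heath {\it et al.} \cite{Heath} extended it to saturation with an offset, and we use their inequality for the sufficiency half of Theorem \ref{th:main}. For Lur'e systems the Zames--Falb test is not necessary for stability \cite{Khar}; for the FXLMS algorithm the corresponding condition turns out to be sharp. The second is the study of stochastic recursions through their dynamics at infinity \cite{Dai,BM}, together with the construction of Loynes \cite{Loynes}.

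This paper establishes the following results.
\begin{itemize}
\item For every path and model obeying the $90^\circ$ rule, we find the exact headroom needed for all bounded inputs (Theorem \ref{th:main}). It is infinite whenever the path has a spectral null. Thus a perfect model, slow adaptation, zero initial coefficients, and an arbitrarily oversized amplifier together do not guarantee stability.
\item For white inputs with any continuous distribution, and for tonal inputs, we find the exact critical value and the velocity of divergence below it (Theorem \ref{th:white}). Neither a long filter nor a small step size is assumed.
\item For colored Gaussian inputs, we show that the existence of a stationary point does not imply stability, and we find the sharp safety factor (Theorem \ref{th:kant}). We also give conditions under which this factor disappears in the long-filter limit (Theorem \ref{th:long}).
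\item We show that one anti-windup term removes the need for headroom (Proposition \ref{pr:aw}).
\end{itemize}

Section \ref{sec:model} specifies the system. Section \ref{sec:analysis} develops three lemmas, Sec.~\ref{sec:results} derives the critical values from them, and Sec.~\ref{sec:concl} summarizes. The longer derivations are in the appendices.

{\it Notation:} Vectors and matrices are bold, $\E{\cdot}$ is expectation, $\|\cdot\|$ is the Euclidean or $\ell^2$ norm, and $\|\bv\|_{\bR}^2=\bv^\top\bR\bv$. The inner product of two sequences is $(\cdot,\cdot)$, and $\sgn0=0$. The letter $K$ denotes finite constants that may change from line to line.

\section{Model}\label{sec:model}
The adaptive filter has coefficient vector $\bw(n)\in\mathbb R^N$, with taps numbered from $0$. Its tap input vector is $\bu(n)=[u(n),\ldots,u(n-N+1)]^\top$ and its output is $y(n)=\bw(n)^\top\bu(n)$. The output passes through the clipper
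\[
f(y)=\max\{-S,\min\{y,S\}\},\qquad S>0,
\]
and then through the secondary path $C$, with impulse response $c_0,\ldots,c_L$. The model $\hat C$ of the path has impulse response $\hat c_0,\ldots,\hat c_L$. For $n\ge0$, the error and the FXLMS update are
\begin{align}
e(n)&=d(n)-\sum_{i}c_if(y(n-i))+\xi(n),\\
\bw(n+1)&=\bw(n)+\mu e(n)\hat{\bu}(n),\qquad \hat{\bu}(n)=\sum_j\hat c_j\bu(n-j).\label{eq:fx}
\end{align}
Here $d$ is the noise to be cancelled and $\mu>0$ is the step size. The background noise $\xi$ is i.i.d.\ with mean zero and variance $\sigma_\xi^2$, and is independent of $(u,d)$. We call it {\it unbounded} if its support is unbounded in both directions, as for Gaussian noise. The initial vector is deterministic, and $\bw(n)=\bw(0)$ for $n<0$. The model of \cite{Miyoshi} is the case $C=\hat C=1$.

Define
\begin{equation}
m_k=\sum_jc_{j+k}\hat c_j,\qquad M(\omega)=\sum_{|k|\le L}m_ke^{-\mathrm ik\omega}=C(\omega)\overline{\hat C(\omega)}.
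\end{equation}
Throughout, we assume the $90^\circ$ rule in the form
\begin{equation}
\re M(\omega)\ge0\ \text{ for all }\omega,\qquad \re M\not\equiv0.\label{eq:phase}
\end{equation}
It holds for every perfect model $\hat C=C\ne0$, and it implies $m_0>0$. We put
\begin{equation}
\gamma=\frac1{m_0}\sum_{k\ne0}|m_k|.
\end{equation}
In channel equalization, this quantity is known as the peak distortion \cite{Lucky}.

We consider two classes of signals.
\begin{itemize}
\item {\it Class D with peak $Y>0$.} The input is any bounded deterministic sequence. There is an ideal filter $\bg$ whose output $y_o(n)=\bg^\top\bu(n)$ satisfies $|y_o(n)|\le Y$ and $d=Cy_o$.
\item {\it Class E.} The process $(\bu(n),d(n))$ is stationary and ergodic with finite second moments, and $\Pr\{\bv^\top\bu(n)=0\}=0$ for each $\bv\ne\bm0$. In this class $\bu(n)$ need not come from a delay line.
\end{itemize}
The filter {\it runs away} if $\liminf_n\|\bw(n)\|/n>0$. In Class E, it is {\it stable} if, for each $\bw(0)$, the sequence $\|\bw(n)\|$ is bounded above by an almost surely finite stationary process. The distributions of $\bw(n)$ are then tight, and runaway has probability zero.

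\section{Analysis}\label{sec:analysis}
Let
\begin{equation}
\bz(n)=\sum_ic_i\hat{\bu}(n+i)=\sum_km_k\bu(n+k).
\end{equation}
In Class E we omit the common time index inside expectations and write $\bR=\E{\bu\bu^\top}$, $\bA=\E{\bz\bu^\top}$, and $\bm p=\E{d\hat{\bu}}$. By stationarity, the mean update for frozen coefficients and its fully saturated version are
\begin{equation}
\bh(\bw)=\bm p-\E{\bz f(\bw^\top\bu)},\qquad
\bh_\infty(\bv)=\bm p-S\E{\bz\sgn(\bv^\top\bu)}.
\end{equation}
Since $f$ is bounded, the length of an update has a bound that does not involve $\bw$. A long coefficient vector therefore turns slowly, however large $\mu$ is. The first lemma makes this precise and replaces the independence assumption.

\begin{lemma}\label{le:avg}
In Class E, $\bh_\infty$ is continuous away from $\bm0$, and $\bh(\bw)-\bh_\infty(\bw)\to\bm0$ as $\|\bw\|\to\infty$. Moreover, for each $\varepsilon>0$ there are an integer $T$, a number $\delta>0$, and nonnegative stationary processes $\beta,\eta$, none depending on $\mu$ or $\bw(0)$, with the following properties.

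The variables $\beta(n)$ and $\eta(n)$ are fixed functions of the signals at times $n-T,\ldots,n+T$, with $\E\beta<\infty$ and $\E\eta\le\varepsilon$. Let $\bar{\bw}(t)$ be the linear interpolation of $\bar{\bw}(n)=T^{-1}\sum_{j=0}^{T-1}\bw(n+j)$. For $n\ge0$ and $n<t<n+1$, we have $\|\bar{\bw}(t)-\bw(n)\|\le\mu\beta(n)$ and
\begin{equation}
\Bigl\|\frac{\mathrm d\bar{\bw}}{\mathrm dt}-\mu\bh(\bar{\bw}(t))\Bigr\|\le\mu\eta(n)
\quad\text{whenever}\quad\mu\le\delta\,(1+\|\bar{\bw}(t)\|).\label{eq:ode}
\end{equation}
\end{lemma}

Lemma \ref{le:avg} is proved in Appendix \ref{ap:avg}. It leads to two criteria, proved in Appendix \ref{ap:drift}.

\begin{lemma}\label{le:drift}
Consider signals of Class E.

(a) Let $\Psi$ be positively homogeneous of degree one, and positive and continuously differentiable away from $\bm0$. If $\nabla\Psi(\bv)^\top\bh_\infty(\bv)<0$ for all $\bv\ne\bm0$, the filter is stable for every $\mu$. If in addition $(\bu,d)$ is finitely dependent and $\bu,d,\xi$ have moments of all orders, then $\sup_n\E{\|\bw(n)\|^j}<\infty$ for every $j\ge1$.

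(b) Suppose that $\inf_{\bw}\bm\ell^\top\bh(\bw)>0$ for some vector $\bm\ell$. Then the filter runs away almost surely, from any $\bw(0)$, for all small $\mu$. If $\xi$ is unbounded, it does so for every $\mu$.
\end{lemma}

Every stability statement for Class E below comes from part (a). Each therefore includes mean-square stability under the additional hypotheses of that part.

For Class D we use an energy balance. To cover Sec.~\ref{sec:aw} as well, we allow the update
\begin{equation}
\bw(n+1)=\bw(n)+\mu\bigl[e(n)\hat{\bu}(n)-\lambda x(n)\bu(n)\bigr],\qquad x(n)=y(n)-f(y(n)),\label{eq:aw}
\end{equation}
with $\lambda\ge0$. The choice $\lambda=0$ gives (\ref{eq:fx}). Put $a=y-y_o$ and $b=f(y)-y_o$, so that $a=b+x$ and $e=\xi-Cb$. Let $a_n,b_n,x_n$ be these sequences set to zero outside the times $0,\ldots,n-1$.

\begin{lemma}\label{le:energy}
In Class D, suppose that for some $\alpha>0$ every trajectory satisfies
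\begin{equation}
(Cb_n,\hat Ca_n)+\lambda(a_n,x_n)\ge\alpha\bigl(\|Cb_n\|^2+\lambda^2\|x_n\|^2\bigr)\quad\text{for all }n.\label{eq:pos}
\end{equation}
Then there are $\mu_0>0$ and $K$ such that, for all $\mu\le\mu_0$, $\bw(0)$, and $n$,
\begin{equation}
\E{\|\bw(n)-\bg\|^2}+\mu\sum_{t=0}^{n-1}\E{(e(t)-\xi(t))^2}\le K\bigl(1+\|\bw(0)-\bg\|^2+\mu^2\sigma_\xi^2n\bigr).\label{eq:energy}
\end{equation}
\end{lemma}

The proof is in Appendix \ref{ap:energy}. By (\ref{eq:energy}), the long-run excess mean-square error is at most $K\mu\sigma_\xi^2$. Without background noise, the coefficients stay bounded and $e(n)\to0$.

\section{Results and Discussion}\label{sec:results}
\subsection{Critical value for arbitrary inputs}
A one-tap example shows what a secondary path can do. Take $c=\hat c=(1,-2,1)$ and $d=\xi=0$, and let $u$ repeat the values $(8,1,-1,1)$. Then $\hat u$ repeats $(5,-14,5,4)$. As long as $w\ge S$, the error repeats $S(2,0,2,-4)$ and the updates repeat $\mu S(10,0,10,-16)$. Hence $w(0)\ge S$ gives $w(4k)=w(0)+4k\mu S$ for every $\mu$ and $S$. The clipper gives the weak samples the same amplitude as the strong one, and the path mixes them so that the net update has the wrong sign.

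The next theorem determines when such a failure is possible. It also shows that a large initial vector is not needed.

\begin{theorem}\label{th:main}
Let
\begin{equation}
S^*=\frac{1+\gamma}{1-\gamma}\,Y\quad\text{if }\gamma<1,\qquad S^*=\infty\quad\text{if }\gamma\ge1.\label{eq:Sstar}
\end{equation}

(a) If $S>S^*$, the FXLMS algorithm satisfies (\ref{eq:energy}) for all small $\mu$, for every $N$ and all signals of Class D with peak $Y$. For signals of Class E with $d=Cy_o$ and $|y_o|\le Y$, it is stable for every $\mu$.

(b) If $S<S^*$, there are arbitrarily large $N$ and periodic signals of Class D with peak $Y$ for which the filter, with $\xi=0$ and $\bw(0)=\bm0$, runs away for all small $\mu$. For these signals the period average of $\bz\bu^\top$ has a positive definite symmetric part, which is the classical condition for slow adaptation to converge without clipping.
\end{theorem}

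\begin{IEEEproof}
(a) The number $b(t)$ is $a(t)$ clipped to $[-S-y_o(t),S-y_o(t)]$. It has the sign of $a(t)$, and
\[
\min\{|a(t)|,S-Y\}\le|b(t)|\le\min\{|a(t)|,S+Y\}.
\]
As in \cite[Lemma 1]{Heath}, the rearrangement inequality gives, for each $k$,
\[
\sum_t|b_n(t)a_n(t+k)|\le\sum_t|a_n(t)|\min\{|a_n(t)|,S+Y\}\le\frac{S+Y}{S-Y}\,(a_n,b_n).
\]
Therefore
\[
(Cb_n,\hat Ca_n)=\sum_km_k\sum_tb_n(t)a_n(t+k)\ge m_0\Bigl(1-\gamma\frac{S+Y}{S-Y}\Bigr)(a_n,b_n).
\]
The factor in parentheses is positive because $S>S^*$. Also $(a_n,b_n)\ge\|b_n\|^2\ge\|Cb_n\|^2/\max|C|^2$. Hence Lemma \ref{le:energy} applies with $\lambda=0$.

In Class E we have $\bm p=\E{\bz y_o}$, so
\[
\bv^\top\bh_\infty(\bv)=\sum_km_k\E{\bv^\top\bu(k)\,[y_o(0)-S\sgn(\bv^\top\bu(0))]}
\le m_0\bigl[(1+\gamma)Y-(1-\gamma)S\bigr]\E{|\bv^\top\bu|}<0.
\]
Lemma \ref{le:drift}(a) applies with $\Psi(\bv)=\|\bv\|$.

(b) The signals are constructed in Appendix \ref{ap:ce}.
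\end{IEEEproof}

The input in (b) alternates between two periodic waveforms, like a machine with two operating modes. One waveform is weak. It pulls the coefficients toward a line through $\bg$, and from $\bw(0)=\bm0$ they arrive far from $\bg$. There the other waveform saturates the actuator and drives them outward along the line. Replacing $(u,\bg)$ by $(tu,\bg/t)$ has the same effect as multiplying $\mu$ by $t^2$, so an example exists for any prescribed step size.

If $M(\omega)=0$ at some frequency, then $m_0\le\sum_{k\ne0}|m_k|$ and $S^*=\infty$. This is the case for every path that blocks DC, as a loudspeaker does. Even mild paths are costly. For a perfectly modeled direct sound with one echo of relative amplitude $\rho\in(0,1)$, we have $\gamma=2\rho/(1+\rho^2)$ and
\[
\frac{S^*}{Y}=\Bigl(\frac{1+\rho}{1-\rho}\Bigr)^2.
\]
An echo of half the amplitude thus calls for a headroom of $9$, or $19$ dB.

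\subsection{Critical value for white and tonal inputs}
Suppose that the signals are of Class E and that the conditional mean of $\bz(n)$ is linear:
\begin{equation}
\E{\bz(n)\mid\bu(n)}=\bB\bu(n),\qquad\bB\text{ invertible}.\label{eq:reg}
\end{equation}
Then $\bA=\bB\bR$, and $\bg=\bA^{-1}\bm p$ is the stationary point of the unclipped algorithm. The noise $d$ need not be exactly cancellable. Two main kinds of input satisfy (\ref{eq:reg}) with $\bB+\bB^\top$ positive definite.

{\it White inputs.} Let $u$ be i.i.d.\ with mean zero and a continuous distribution. Samples outside the delay line have conditional mean zero, so $B_{ij}=m_{i-j}$. If $V$ is the frequency response of $\bv\neq\bm0$, then $\bv^\top\bB\bv=(2\pi)^{-1}\int\re M\,|V|^2\,\mathrm d\omega>0$ by (\ref{eq:phase}).

{\it Tonal inputs.} Let $\bu(n)$ consist of $\cos l(\omega_0n+\varphi)$ and $\sin l(\omega_0n+\varphi)$ for $l=1,\ldots,N/2$, with $\omega_0/\pi$ irrational and $\varphi$ uniform. Assume $\re M(l\omega_0)>0$. Then $\bz=\bB\bu$, where $\bB$ has $2\times2$ diagonal blocks with symmetric parts $\re M(l\omega_0)\bm I$.

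\begin{theorem}\label{th:white}
Assume (\ref{eq:reg}), and let
\begin{equation}
S_C=\max_{\bv\ne\bm0}\frac{\bv^\top\bR\bg}{\E{|\bv^\top\bu|}}.\label{eq:SC}
\end{equation}

(a) If $S<S_C$, the filter runs away almost surely for all small $\mu$, and for every $\mu$ if $\xi$ is unbounded.

(b) Let $\bB+\bB^\top$ be positive definite. If $S>S_C$, the filter is stable for every $\mu$. If $S<S_C$, the equation $\bv_*=\bh_\infty(\bv_*)$ has a unique nonzero solution, and $\bw(n)/n\to\mu\bv_*$ almost surely on the event of runaway.
\end{theorem}

\begin{IEEEproof}
The function $\Phi(\bv)=\E{|\bv^\top\bu|}$ is a norm. Away from $\bm0$ it has the continuous gradient $\E{\bu\sgn(\bv^\top\bu)}$. By (\ref{eq:reg}),
\[
\bh(\bw)=\bB\bigl(\bR\bg-\E{\bu f(\bw^\top\bu)}\bigr),\qquad\bh_\infty(\bv)=\bB\bigl(\bR\bg-S\nabla\Phi(\bv)\bigr).
\]
(a) Let $\bv_0$ attain the maximum in (\ref{eq:SC}), and put $\bm\ell=(\bB^\top)^{-1}\bv_0$. Then $\bm\ell^\top\bh\ge(S_C-S)\Phi(\bv_0)>0$, and Lemma \ref{le:drift}(b) applies.

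(b) For $S>S_C$, the function $\Psi(\bv)=S\Phi(\bv)-\bv^\top\bR\bg$ is positive away from $\bm0$. Its gradient does not vanish, because $\bv^\top\nabla\Psi=\Psi$. Thus $\nabla\Psi^\top\bh_\infty=-\nabla\Psi^\top\bB\nabla\Psi<0$, and Lemma \ref{le:drift}(a) applies.

For $S<S_C$, the map $\bh_\infty$ sends the compact convex set
$\{\|\bv\|\le\sup\|\bh_\infty\|,\ \bm\ell^\top\bv\ge(S_C-S)\Phi(\bv_0)\}$
continuously into itself. By Brouwer's theorem it has a nonzero fixed point. Let $\bv_*$ be any such point, and now put $\Psi(\bv)=S[\Phi(\bv)-\bv^\top\nabla\Phi(\bv_*)]$. We have
\[
\Psi\ge0,\qquad\bh_\infty=\bv_*-\bB\nabla\Psi,\qquad\bv_*^\top\nabla\Psi\le0.
\]
Hence $\nabla\Psi^\top\bh_\infty\le-\alpha\|\nabla\Psi\|^2$ for some $\alpha>0$. Fix $\varepsilon\in(0,1)$. On the event of runaway, Lemma \ref{le:avg} gives
$\|\mu^{-1}\mathrm d\bar{\bw}/\mathrm dt-\bh_\infty(\bar{\bw})\|\le\eta(\lfloor t\rfloor)+\varepsilon$
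for large $t$. Integrate $\mathrm d\Psi(\bar{\bw})/\mathrm dt$ and use $\Psi\ge0$ and the ergodic theorem. The long-run average of $\|\nabla\Psi(\bar{\bw})\|^2$ is then at most $K\varepsilon$, with $K$ independent of $\varepsilon$. The Cauchy--Schwarz inequality and $\beta(n)/n\to0$ give
$\limsup_n\|\bw(n)/n-\mu\bv_*\|\le K\mu\sqrt\varepsilon$.
Letting $\varepsilon\to0$ proves convergence. Since runaway does occur for small $\mu$, it also proves that $\bv_*$ is unique.
\end{IEEEproof}

The value $S_C$ never exceeds the peak of $\bg^\top\bu$. For one tone it is the describing-function value, $\pi/4$ times the ideal amplitude. Tests with these white or tonal inputs therefore cannot reveal the failure in Theorem \ref{th:main}(b).

\subsection{Colored Gaussian inputs}
Consider Class E with a zero-mean Gaussian input of spectral density $F$. Then $\bR$ and $\bA$ are Toeplitz with symbols $F$ and $MF$. By (\ref{eq:phase}), $\bA$ is invertible, so (\ref{eq:reg}) holds with $\bB=\bA\bR^{-1}$. Since $\Phi(\bv)=\sqrt{2/\pi}\,\|\bv\|_{\bR}$, the value (\ref{eq:SC}) becomes
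\begin{equation}
S_0=\sqrt{\pi/2}\;\|\bg\|_{\bR},
\end{equation}
which is the expression found in \cite{Miyoshi}. With $s=S\sqrt{2/\pi}$, Gaussian integration by parts \cite{Bussgang} gives
\begin{equation}
\bh(\bw)=\bA(\bg-\chi\bw),\quad\chi=\erf\frac{S}{\sqrt2\|\bw\|_{\bR}},\qquad
\bh_\infty(\bv)=\bA\Bigl(\bg-\frac{s\bv}{\|\bv\|_{\bR}}\Bigr).\label{eq:gauss}
\end{equation}
The product $\chi\|\bw\|_{\bR}$ increases from $0$ to $s$. Thus $\bh$ has a zero exactly when $S>S_0$.

For a white Gaussian input, Theorem \ref{th:white} shows that $S_0$ is critical for every path and every $N$. By (\ref{eq:gauss}), $\bv_*$ is parallel to $(\bA+\lambda'\bm I)^{-1}\bA\bg$ for some $\lambda'>0$. The alignment of $\bw$ with $\bg$ reported in \cite{Miyoshi} therefore survives only if $\bg$ is an eigenvector of $\bA$.

For a colored input, Theorem \ref{th:white}(a) still gives runaway below $S_0$. However, $\bB+\bB^\top$ may be indefinite, and $S>S_0$ is no longer enough.

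\begin{theorem}\label{th:kant}
Let $\hat C=C$, let $\kappa$ be the ratio of the extreme eigenvalues of $\bR$, and put $H=(\kappa+1)/(2\sqrt\kappa)$.

(a) If $S>HS_0$, the filter is stable for every $\mu$.

(b) For every $\kappa>1$ and $1<\rho<H$, there is a system with $N=4$, eigenvalue spread $\kappa$, exactly cancellable noise, and $S=\rho S_0$ that runs away from $\bw(0)=\bm0$ with probability tending to one as $\mu\to0$.
\end{theorem}

\begin{IEEEproof}
(a) Here $\bA$ is symmetric and positive definite. For $\Psi(\bv)=\|\bv\|_{\bA^{-1}}$,
\[
\Psi\,\nabla\Psi^\top\bh_\infty=\bv^\top\bg-\frac{s\|\bv\|^2}{\|\bv\|_{\bR}}\le\bigl(H\|\bg\|_{\bR}-s\bigr)\frac{\|\bv\|^2}{\|\bv\|_{\bR}}<0.
\]
We used $\bv^\top\bg\le\|\bv\|_{\bR^{-1}}\|\bg\|_{\bR}$ and the Kantorovich inequality $\|\bv\|_{\bR}\|\bv\|_{\bR^{-1}}\le H\|\bv\|^2$ \cite{HJ}. Lemma \ref{le:drift}(a) applies. Part (b) is proved in Appendix \ref{ap:kant}.
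\end{IEEEproof}

For $\kappa=100$, the factor $H$ is $14$ dB. The next theorem shows that the loss comes from the ends of the delay line.

\begin{theorem}\label{th:long}
Let $F$ be a strictly positive trigonometric polynomial, and let $\re M>0$ everywhere. Keep the input and both paths fixed, and let $N\to\infty$ with
\begin{equation}
(|g_j|+|g_{N-1-j}|)/\|\bg\|\to0\quad\text{for each fixed }j.\label{eq:deloc}
\end{equation}
For each $\epsilon>0$ and all large $N$, the filter is stable for every $S\ge(1+\epsilon)S_0$ and every $\mu$.
\end{theorem}

\begin{IEEEproof}
After dividing $\bh_\infty$ by $s$, we may assume that $s=1$ and $\|\bg\|_{\bR}\le1-\tau$, where $\tau=\epsilon/(1+\epsilon)$. The constants below do not depend on $N$.

The matrices $\bR$ and $\bA$ have a fixed bandwidth $D$. Let $\bm E$ project onto the first and last $D$ coordinates. The product $\bR\bA$ differs from the Toeplitz matrix with symbol $MF^2$ only in entries whose row and column both lie among these coordinates. Hence there are $\alpha,K_1>0$ with
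\[
\bm x^\top\bR\bA\bm x\ge\alpha\|\bm x\|_{\bR}^2-K_1\|\bm E\bm x\|^2,\qquad\|e^{-t\bA}\|\le e^{-\alpha t}.
\]
The positive semidefinite matrix $\bm P=\int_0^\infty e^{-t\bA^\top}\bm Ee^{-t\bA}\,\mathrm dt$ satisfies $\bA^\top\bm P+\bm P\bA=\bm E$. By (\ref{eq:deloc}) and bandedness, $\|\bm E\bA^k\bg\|/\|\bg\|\to0$ for each $k\ge0$. The exponential series and dominated convergence then give $\|\bm P\bA\bg\|/\|\bg\|\to0$.

Put $\Psi_0(\bv)=\|\bv\|_{\bR}-\bv^\top\bR\bg$ and $\Psi=(\Psi_0^2+8K_1\bv^\top\bm P\bv)^{1/2}$. Let $\|\bv\|_{\bR}=1$ and $\bm x=\bv-\bg$. Then $\tau\le\Psi_0\le2$, $\|\bm x\|_{\bR}\ge\tau$, $\nabla\Psi_0=\bR\bm x$, and $\bh_\infty=-\bA\bm x$. Consequently,
\begin{align*}
\nabla(\Psi^2)^\top\bh_\infty
&\le-2\alpha\tau^3+4K_1\|\bm E\bm x\|^2-8K_1\|\bm E\bv\|^2+16K_1\bv^\top\bm P\bA\bg\\
&\le-2\alpha\tau^3+8K_1\|\bm E\bg\|^2+16K_1\|\bv\|\,\|\bm P\bA\bg\|.
\end{align*}
Both $\|\bv\|$ and $\|\bg\|$ are at most $(\min F)^{-1/2}$. The right-hand side is therefore negative for large $N$, and Lemma \ref{le:drift}(a) applies.
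\end{IEEEproof}

Condition (\ref{eq:deloc}) holds in the usual statistical-mechanical scaling, where the taps are bounded and $\|\bg\|^2$ is proportional to $N$. It also holds for a fixed response placed in the middle of a growing filter. In these cases, Theorems \ref{th:white}(a) and \ref{th:long} identify $S_0$ as the exact limiting critical value, with a colored input and an imperfect model.

\subsection{Removing the need for headroom}\label{sec:aw}
If $S$ is known, the clipped-off part of the output can be fed back as in (\ref{eq:aw}). This is the back-calculation idea of anti-windup control \cite{Astrom}, and it is related to the algorithms of \cite{Qiu,Shi}.

\begin{proposition}\label{pr:aw}
Suppose that $\re M\ge\alpha_0|C|^2$ for some $\alpha_0>0$, and that $4\alpha_0\lambda>\max|\hat C|^2$. If $S\ge Y$, the update (\ref{eq:aw}) satisfies (\ref{eq:energy}) for all small $\mu$, for all signals of Class D with peak $Y$.
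\end{proposition}

\begin{IEEEproof}
Since $|y_o|\le S$, we have $b(t)x(t)\ge0$. Using $a=b+x$ and Parseval's identity, we bound the left-hand side of (\ref{eq:pos}) from below by
\[
\alpha_0\|Cb_n\|^2-\max|\hat C|\,\|Cb_n\|\,\|x_n\|+\lambda\|x_n\|^2.
\]
This quadratic form is positive definite, so Lemma \ref{le:energy} applies.
\end{IEEEproof}

A perfect model has $\alpha_0=1$, even if the path has nulls. The loss of stability in Theorem \ref{th:main}(b) is thus a property of the standard update, and a different update avoids it.

\section{Conclusions}\label{sec:concl}
With a secondary path, the critical saturation value of an adaptive filter depends strongly on the class of inputs. For white and tonal inputs it is (\ref{eq:SC}), and no headroom is needed. For colored Gaussian inputs and a perfect model, the sharp safety factor over $S_0$ is $(\kappa+1)/(2\sqrt\kappa)$, and it disappears for long filters under the conditions of Theorem \ref{th:long}. For arbitrary bounded inputs the critical value is (\ref{eq:Sstar}), and the $90^\circ$ rule must be replaced by the much stronger condition $m_0>\sum_{k\ne0}|m_k|$.

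We have not treated the behavior exactly at the critical values, or multichannel systems. The inputs that prove sharpness are constructed for that purpose. How closely recorded machinery noise approaches them is a question for experiment.

\appendices
\section{Derivation of Lemma \ref{le:avg}}\label{ap:avg}
The process $\zeta(n)=(|d(n)|+|\xi(n)|+S\sum_i|c_i|)\,\|\hat{\bu}(n)\|$ is integrable, and $\|\bw(n+1)-\bw(n)\|\le\mu\zeta(n)$ for all $n$. The signals together with $\xi$ are jointly ergodic, because $\xi$ is i.i.d.\ and independent of them.

The map $\iota(\bw)=\bw/(1+\|\bw\|)$ sends $\mathbb R^N$ onto the open unit ball, and
\begin{equation}
\|\iota(\bw')-\iota(\bw)\|\le2\|\bw'-\bw\|/(1+\|\bw\|).\label{eq:iota}
\end{equation}
For $\ba$ in the closed ball, put $\phi(\ba,\bu)=f(\bw^\top\bu)$ if $\ba=\iota(\bw)$, and $\phi(\ba,\bu)=S\sgn(\ba^\top\bu)$ if $\|\ba\|=1$. For each $\ba$, the function $\phi(\cdot,\bu)$ is almost surely continuous at $\ba$. Define
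\[
\bm H(\ba,n)=\hat{\bu}(n)\Bigl[d(n)+\xi(n)-\sum_ic_i\phi(\ba,\bu(n-i))\Bigr].
\]
By dominated convergence, its mean $\bar{\bm H}(\ba)$ is continuous on the closed ball. This mean equals $\bh(\bw)$ at $\iota(\bw)$ and equals $\bh_\infty$ on the sphere. Uniform continuity proves the first sentence of the lemma.

Again by dominated convergence, each $\ba$ has a radius $r_{\ba}>0$ for which
\[
O_{\ba}(n)=\|\hat{\bu}(n)\|\sum_i|c_i|\sup_{\|\ba'-\ba\|<2r_{\ba}}|\phi(\ba',\bu(n-i))-\phi(\ba,\bu(n-i))|
\]
has mean at most $\varepsilon/4$. Cover the closed ball by finitely many open balls with centers $\ba_l$ and radii $r_{\ba_l}$, and let $r$ be the smallest radius. By the $L^1$ ergodic theorem, we can choose $T>2L$ so that
\[
\eta_0(n)=\frac\varepsilon4+\max_l\Bigl\{\Bigl\|\frac1T\sum_{j=0}^{T-1}\bm H(\ba_l,n+j)-\bar{\bm H}(\ba_l)\Bigr\|+\frac1T\sum_{j=0}^{T-1}O_{\ba_l}(n+j)\Bigr\}
\]
has mean at most $3\varepsilon/4$.

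Put $\beta(n)=\sum_{j=-L}^{T-1}\zeta(n+j)$. The convex hull of $\bw(n-L),\ldots,\bw(n+T)$ contains $\bar{\bw}(t)$ and has diameter at most $\mu\beta(n)$. Furthermore,
\[
\frac{\mathrm d\bar{\bw}}{\mathrm dt}=\frac\mu T\sum_{j=0}^{T-1}e(n+j)\hat{\bu}(n+j).
\]
Suppose that $\mu\le\delta(1+\|\bar{\bw}(t)\|)$ and $2\delta\beta(n)<r$. By (\ref{eq:iota}), the image of the hull under $\iota$ lies within distance $2r_{\ba_l}$ of a single center $\ba_l$. The norm in (\ref{eq:ode}) is then at most $\mu\eta_0(n)$. In every case that norm is at most $\mu(\beta(n)+\E\zeta)$. Thus (\ref{eq:ode}) holds with
\[
\eta=\eta_0+(\beta+\E\zeta)\,\bm1\{2\delta\beta\ge r\},
\]
and $\E\eta\le\varepsilon$ for small $\delta$. Note also that $\eta\le K(1+\beta)$.

\section{Derivation of Lemma \ref{le:drift}}\label{ap:drift}
(a) Scale $\Psi$ so that $\|\nabla\Psi\|\le1$. By compactness of the unit sphere and Lemma \ref{le:avg}, there is $\varepsilon>0$ such that $\nabla\Psi^\top\bh\le-2\varepsilon$ outside a bounded set. Apply Lemma \ref{le:avg} with this $\varepsilon$. For a large enough $K_2\ge\Psi(\bw(0))$,
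\begin{equation}
\frac{\mathrm d}{\mathrm dt}\Psi(\bar{\bw})\le\mu\bigl(\eta(\lfloor t\rfloor)-2\varepsilon\bigr)\label{eq:dPsi}
\end{equation}
whenever $\Psi(\bar{\bw})\ge K_2$. Integrate from the last time at which $\Psi(\bar{\bw})\le K_2$, or from $0$ if there is none. This gives
\begin{equation}
\Psi(\bw(n))\le\Lambda^-(n):=K_2+\mu\beta(n)+\mu\sup_{-\infty<t'\le n}\Bigl[\beta(\lfloor t'\rfloor)+\int_{t'}^n(\eta(\lfloor t\rfloor)-2\varepsilon)\,\mathrm dt\Bigr].\label{eq:loynes}
\end{equation}
The process $\Lambda^-$ is stationary, and it is finite by the ergodic theorem. Since $\Psi$ dominates a positive multiple of the norm, the filter is stable.

For the moments, note that when $\lfloor t'\rfloor=n-k$ the bracket is at most $Z_k-\varepsilon k$, where
\[
Z_k=\beta(n-k)+2\varepsilon+\sum_{i=1}^k\bigl(\eta(n-i)-\E\eta\bigr).
\]
Under the additional hypotheses, $\beta$ and $\eta$ have all moments, and the sum splits into a fixed number of sums of independent centered terms. Hence $\E{|Z_k|^J}=O(k^{J/2})$ for every even $J$. For $J>j$ it follows that
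$\langle(Z_k-\varepsilon k)_+^j\rangle\le(\varepsilon k)^{j-J}\E{|Z_k|^J}=O(k^{j-J/2})$.
This is summable in $k$ for large $J$, so $\Lambda^-$ has all moments.

(b) Normalize $\|\bm\ell\|=1$, and put $\Psi(\bw)=-\bm\ell^\top\bw$ and $2\varepsilon=\inf\bm\ell^\top\bh$. For $\mu\le\delta$, (\ref{eq:dPsi}) holds at all times, and the ergodic theorem gives runaway.

For general $\mu$, (\ref{eq:dPsi}) holds whenever $|\Psi(\bar{\bw})|\ge K_2:=\mu/\delta+\|\bw(0)\|$. Thus (\ref{eq:loynes}) remains valid. Define the finite stationary process
\[
\Lambda^+(n)=K_2+\mu\beta(n)+\mu\sup_{t'\ge n}\int_n^{t'}(\eta(\lfloor t\rfloor)-2\varepsilon)\,\mathrm dt.
\]
If $\Psi(\bw(n))<-\Lambda^+(n)$ for some $n\ge0$, then $\Psi(\bar{\bw})$ never returns to $-K_2$, and the filter runs away.

Let $J=T+1$ and $n\ge J$. Apply (\ref{eq:loynes}) at time $n-J$ and bound the next $2J$ updates, keeping the term with $\xi(n)$ separate. We obtain
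\[
\Psi(\bw(n+J))+\Lambda^+(n+J)\le X(n)-\mu\xi(n)\bm\ell^\top\hat{\bu}(n),
\]
where
\[
X(n)=\Lambda^-(n-J)+\Lambda^+(n+J)+\mu\sum_{|j|\le J}\zeta(n+j)-\mu|\xi(n)|\,\|\hat{\bu}(n)\|.
\]
The variable $X(n)$ does not involve $\xi(n)$. Also $\bm\ell^\top\hat{\bu}(n)\ne0$ with positive probability, since otherwise $\bm\ell^\top\bh=0$. As $\xi$ is unbounded, the event $\mu\xi(n)\bm\ell^\top\hat{\bu}(n)>X(n)$ has positive probability. By ergodicity it almost surely occurs for some $n\ge J$.

\section{Derivation of (\ref{eq:energy})}\label{ap:energy}
Let $\mu\le1$, $\tilde{\bw}=\bw-\bg$, and $\bm\Delta(t)=(\bw(t+1)-\bw(t))/\mu$, which vanishes for $t<0$. Put $\mathcal E=\|Cb_n\|^2+\lambda^2\|x_n\|^2$. Sums below run over $0\le t<n$. Since $|b|\le S+Y$ and $Cb=Cb_n$ for $L\le t<n$,
\begin{equation}
\sum(Cb)(t)^2\le K+\mathcal E,\qquad
\Sigma:=\sum\bigl[(Cb)(t)^2+\|\bm\Delta(t)\|^2\bigr]\le K\Bigl(1+\mathcal E+\sum\xi(t)^2\Bigr).\label{eq:Sigma}
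\end{equation}
Squaring (\ref{eq:aw}) gives
\[
\|\tilde{\bw}(t+1)\|^2-\|\tilde{\bw}(t)\|^2=2\mu[\xi(t)-(Cb)(t)]\,\tilde{\bw}(t)^\top\hat{\bu}(t)-2\mu\lambda a(t)x(t)+\mu^2\|\bm\Delta(t)\|^2.
\]
We make two replacements. First,
$|\tilde{\bw}(t)^\top\hat{\bu}(t)-(\hat Ca)(t)|\le K\mu\sum_{j=1}^L\|\bm\Delta(t-j)\|$.
Second, $\sum(Cb)(t)(\hat Ca)(t)$ differs from $(Cb_n,\hat Ca_n)$ by a bounded number of terms $c_i\hat c_jb(t')a(t'')$, in which $t''<n$ is within $L$ of $0$ or of $n$. Their total is at most $K(1+\|\tilde{\bw}(0)\|+\|\tilde{\bw}(n)\|+\mu\Sigma)$. Summing over $t$ and using (\ref{eq:pos}), we find
\[
\|\tilde{\bw}(n)\|^2+2\mu\alpha\mathcal E\le\|\tilde{\bw}(0)\|^2+K\mu\bigl(1+\|\tilde{\bw}(0)\|+\|\tilde{\bw}(n)\|\bigr)+K\mu^2\Sigma+2\mu\sum\xi(t)\tilde{\bw}(t)^\top\hat{\bu}(t).
\]
The last sum has mean zero, because $\xi(t)$ is independent of $\bw(t)$. Use $K\mu\|\tilde{\bw}(n)\|\le\frac12\|\tilde{\bw}(n)\|^2+K^2$. For small $\mu$, the term $K\mu^2\mathcal E$ arising from (\ref{eq:Sigma}) is at most $\mu\alpha\mathcal E$. Taking expectations and recalling that $e-\xi=-Cb$ yields (\ref{eq:energy}).

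\section{Derivation of Theorem \ref{th:main}(b)}\label{ap:ce}
By scaling, let $Y=1$. Since $S<S^*$, there is $\vartheta\in(0,1)$ with
\[
\Gamma:=m_0\bigl[\vartheta(1+\gamma)-S(1-\gamma)\bigr]>0.
\]
Let $q>2L$ be a power of two such that $\re M(\omega)>0$ whenever $e^{2\mathrm iq\omega}=-1$. Every large power of two qualifies, because these frequency sets are pairwise disjoint and $\re M$ has finitely many zeros. Put $N=2q+1$ and $\bv=(\bm e_0+\bm e_{2q})/2$, where $\bm e_i$ are the unit vectors.

For a periodic input and an ideal filter $\bg$, define the sum over one period
\begin{equation}
\bG(\bw)=\sum_n\bz(n)\bigl[\bg^\top\bu(n)-f(\bw^\top\bu(n))\bigr].\label{eq:G}
\end{equation}
We use the coordinates $\bw-\bg=\theta\bv+\br$ with $\br\perp\bv$, so that $\theta=2\bv^\top(\bw-\bg)$.

{\it The first waveform.} Define $q$-periodic sequences by
\[
u_1(0)=1,\qquad u_1(-k)=-\epsilon\sgn m_k\quad(0<|k|\le L),\qquad y_1(-k)=\vartheta\sgn m_k\quad(|k|\le L),
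\]
with zeros at the other residues. Let $z_1(n)=\sum_km_ku_1(n+k)$. As $\epsilon\to0$, $z_1(-k)\to m_k$ for $|k|\le L$, and $z_1\to0$ at the other residues.

Call a sequence $\sigma$ {\it saturated} if $|\sigma|\le S$ and $\sigma(n)=S\sgn u_1(n)$ wherever $u_1(n)\ne0$. Uniformly over such sequences,
\[
\sum_{n\bmod q}z_1(n)[y_1(n)-\sigma(n)]\to\vartheta\sum_k|m_k|-Sm_0+S\sum_{k\ne0}|m_k|=\Gamma.
\]
Fix $0<\epsilon<1/(2L+1)$ so small that this sum is always at least $\Gamma/2$ and that $\sum_{n\bmod q}z_1(n)u_1(n)>0$.

The discrete Fourier transform of $u_1$ has no zero. Hence some $\bg_1$ satisfies $\bg_1^\top\bu_1(n)=y_1(n)$. By periodicity, so does $\bg=\bg_1-\Theta(\bm e_0-\bm e_q)$ for any $\Theta$. At $\bw=\bm0$ we have $\theta=\Theta-2\bv^\top\bg_1$. Choose $\Theta$ to make this equal to $\theta_0+1$, where $\theta_0=(S+1+\sqrt N)/\epsilon$. This fixes $\bg$. Put $r_0=\|\bg\|+2$.

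We have $\bw^\top\bu_1(n)=y_1(n)+\theta u_1(n)+\br^\top\bu_1(n)$. If $\theta\ge\theta_0$ and $\|\br\|\le1$, the clipped output is therefore saturated. Since $\bv^\top\bz_1(n)=z_1(n)$, the sum (\ref{eq:G}) for this waveform satisfies
\begin{equation}
2\bv^\top\bG_1(\bw)\ge\Gamma\qquad(\theta\ge\theta_0,\ \|\br\|\le1).\label{eq:G1}
\end{equation}

{\it The second waveform.} Let $u_2(2qj)=(-1)^j\tau$ for integers $j$, and let $u_2=0$ elsewhere. Choose $\tau>0$ with $\sqrt2\,\tau(\|\bg\|+r_0)\le\min\{S,1\}$. The tap vectors are $\pm\tau\bm e_i$ for $0<i<2q$ and $\pm\tau(\bm e_0-\bm e_{2q})$, and they span $\bv^\perp$.

For $\|\br\|\le r_0$ no clipping occurs, whatever $\theta$ is. Thus $\bG_2=-\bA_2\br$, where $\bA_2=\sum_{n\bmod4q}\bz_2(n)\bu_2(n)^\top$ and $\bA_2\bv=\bA_2^\top\bv=\bm0$. The sequence $\br^\top\bu_2(n)$ contains only frequencies with $e^{2\mathrm iq\omega}=-1$. By Parseval's identity and the choice of $q$, there is $\alpha>0$ such that
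\begin{equation}
\bv^\top\bG_2=0,\qquad\br^\top\bG_2=-\br^\top\bA_2\br\le-\alpha\|\br\|^2\qquad(\|\br\|\le r_0).\label{eq:G2}
\end{equation}

{\it The input.} One period of $u$ consists of four consecutive pieces:
\begin{enumerate}
\item $u_1$ multiplied by an envelope that rises linearly from $0$ to $1$ in $P_0$ steps, stays at $1$ for $qP_1$ steps, and falls linearly to $0$ in $P_0$ steps;
\item $N$ zeros;
\item $4qP_2$ consecutive samples of $u_2$;
\item $N$ zeros.
\end{enumerate}
No tap vector meets both waveforms. For those meeting the first, $|y_o|\le\vartheta+N\sum_i|g_i|/P_0$, and we fix $P_0$ to make this at most $1$. For those meeting the second, $|y_o|\le\sqrt2\,\tau\|\bg\|\le1$. With $d=Cy_o$, the signals are of Class D with peak $1$.

Apart from a number of time steps bounded independently of $P_1$ and $P_2$, the terms of (\ref{eq:G}) are those of the two waveforms. Hence
\[
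\bG=P_1\bG_1+P_2\bG_2+\bG_0,\qquad\|\bG_0\|,\|\bG_1\|\le K_0,
\]
where $K_0$ does not depend on $\bw$, $P_1$, or $P_2$.

{\it An invariant region.} Let $\nu=\min\{2/r_0^2,\ \Gamma/(2K_0)\}$ and
\[
U(\bw)=\theta-\tfrac\nu2\|\br\|^2,\qquad\Omega=\{\bw:\ U(\bw)\ge\theta_0,\ \|\br\|\le r_0\}.
\]
Then $\bm0\in\Omega$, $\theta\ge\theta_0$ on $\Omega$, and $\nabla U=2\bv-\nu\br$. At points of $\Omega$ with $\|\br\|\le1$, (\ref{eq:G1}) and (\ref{eq:G2}) give
\[
\nabla U^\top\bG\ge P_1\Gamma-2K_0-\nu K_0(P_1+1)\ge(P_1-1)\Gamma/2-2K_0.
\]
Choose $P_1$ so that this is at least $1$. At points of $\Omega$ with $\|\br\|\ge1$,
\[
\br^\top\bG\le r_0K_0(P_1+1)-\alpha P_2,\qquad2\bv^\top\bG\ge-2K_0(P_1+1).
\]
Choose $P_2$ so large that $\br^\top\bG\le-1$ and $\nabla U^\top\bG\ge1$ there.

{\it Runaway.} Let $P$ be the period of $u$. All updates are $O(\mu)$ uniformly in $\bw$, and $f$ is Lipschitz. Freezing the coefficients over one period and shifting the summation index therefore gives
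\[
\bw((k+1)P)=\bw(kP)+\mu\bG(\bw(kP))+O(\mu^2),
\]
uniformly in $k$. Let $\mu$ be small and $\bw(kP)\in\Omega$. Over the next period, $U$ increases by at least $\mu/2$. The norm $\|\br\|$ decreases if it was at least $1$, and stays below $2$ otherwise. Thus $\bw((k+1)P)\in\Omega$. By induction from $\bw(0)=\bm0$, we have $\theta\ge\theta_0+k\mu/2$ at time $kP$, and the filter runs away.

Finally, the sum of $\bz\bu^\top$ over one period is $P_1\bA_1+P_2\bA_2+O(1)$, where $\bA_1$ is defined like $\bA_2$ and $\bv^\top\bA_1\bv=\sum z_1u_1>0$. The matrix $\bA_2$ annihilates $\bv$ on both sides, and its quadratic form is positive definite on $\bv^\perp$. Taking first $P_1$ and then $P_2$ large enough also makes the symmetric part of this sum positive definite.

\section{Derivation of Theorem \ref{th:kant}(b)}\label{ap:kant}
Let $\bR=\bm I+\frac{\kappa-1}4\bm1\bm1^\top$, a $4\times4$ Toeplitz matrix with eigenvalues $1$ and $\kappa$. The Yule--Walker equations give a stationary Gaussian autoregression $u$ of order three with this correlation matrix. Let $Q(z)$ be its FIR whitening filter, scaled to unit output variance. Put
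\[
C(z)=\hat C(z)=Q(z)\,J^{-1/2}\sum_{j=0}^{J-1}(-z^{-3})^j,
\]
where $J$ is chosen below. Then $\bA=\E{\hat{\bu}\hat{\bu}^\top}$ has first row $(1,0,0,-1+1/J)$. The vectors $\ba=(0,1,1,0)^\top/\sqrt2$ and $\bm b=(1,0,0,1)^\top/\sqrt2$ satisfy $\bA\ba=\ba$ and $\bA\bm b=\bm b/J$.

Take $\bg=\ba-\frac{\kappa-1}{\kappa+1}\bm b$ and $d=Cy_o$. Direct computation gives
\[
\|\ba\|_{\bR}^2=\|\bm b\|_{\bR}^2=\frac{\kappa+1}2,\qquad\|\bg\|_{\bR}^2=\frac{2\kappa}{\kappa+1}.
\]
Thus $s/\|\ba\|_{\bR}=\rho/H=1-4\alpha$ for some $\alpha\in(0,1/4)$. Put $D=(1+s)/\alpha$, and choose $J\ge2D/\alpha$. Write $w_a=\ba^\top\bw$ and $w_b=\bm b^\top\bw$, and let $U(\bw)=1+w_a-D|w_b|$.

In (\ref{eq:gauss}) we have $\chi\le1$ and $\chi\|\bw\|\le\chi\|\bw\|_{\bR}\le s$. Where $U\ge0$, it follows that $\chi|w_b|\le(1+s)/D=\alpha$. The span of $\ba$ and $\bm b$ is invariant under $\bR$, so $\|\bw\|_{\bR}\ge\|\ba\|_{\bR}(w_a-|w_b|)$. Hence, where $U\ge0$,
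\[
\ba^\top\bh=1-\chi w_a\ge1-\frac s{\|\ba\|_{\bR}}-\alpha=3\alpha,\qquad D\,|\bm b^\top\bh|\le\frac{2D}J\le\alpha.
\]
Apply Lemma \ref{le:avg} with $\varepsilon=\alpha/(1+D)$, and let $\mu\le\delta$. As long as $U(\bar{\bw})\ge0$,
\[
U(\bar{\bw}(t))\ge1-\mu(1+D)\beta(0)+\mu\int_0^t\bigl[2\alpha-(1+D)\eta(\lfloor t'\rfloor)\bigr]\mathrm dt'.
\]
By the ergodic theorem, the right-hand side is at least $1-\mu X+\mu\alpha t/2$ for all $t\ge0$, where $X$ is a finite random variable that does not depend on $\mu$. On the event $\mu X<1$, $U$ never reaches zero and the filter runs away. The probability of this event tends to one as $\mu\to0$.

\end{document}
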